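\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\Exp}[1]{\text{E}[#1]}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof that tests of row covariance are biased or trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rows of a data matrix are often modeled as independent, while its
columns are allowed to covary in an arbitrary way. Hoff showed that in the
matrix normal model every unbiased invariant test of this assumption has
power equal to its level, even if the eigenvalues of the alternative row
covariance are known. His proof derives a maximal invariant statistic and
studies its distribution. I give a short proof that uses no such statistic.
It rests on one observation: a square normal matrix with a randomly oriented
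row covariance has the same distribution as its transpose, and transposition
turns row covariance into column covariance. The proof shows that the
invariance assumption can be dropped if there are at least as many rows as
columns. A second short argument shows that, against unrestricted row
covariance, all unbiased tests in the matrix normal regression model have
trivial power, whatever the dimensions of the matrix.
\end{abstract}

\section{Introduction}

Dependence along both indices of a data matrix
$\bl Y\in\mathbb R^{n\times p}$ is commonly described by the matrix normal
model \citep{dawid_1981},
\begin{equation}
 \bl Y\sim N_{n\times p}(\bl X\bl B^T,\Sigma\otimes\Psi).
 \label{eqn:model}
\end{equation}
Here $\bl X$ is a known $n\times q$ matrix of rank $q<n$. The unknown
parameters are $\bl B\in\mathbb R^{p\times q}$, the column covariance
$\Sigma\in\mathcal S_p^+$ and the row covariance $\Psi\in\mathcal S_n^+$,
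where $\mathcal S_k^+$ is the set of $k\times k$ positive definite matrices.
Standard multivariate methods take $\Psi$ to be the identity, and so one
would like to test $H:\Psi=\bl I$ against $K:\Psi\neq\bl I$ without knowing
$\bl B$ or $\Sigma$.

Tests of row independence for the case $p>n$ were proposed by
\citet{efron_2009} and \citet{muralidharan_2010}. \citet{chen_liu_2018}
obtained a test that is asymptotically valid under eigenvalue and sparsity
conditions on $\Sigma$. For unrestricted $\Sigma$, \citet{hoff_2016} studied
invariant tests. His main result (Theorem 2 of the arXiv version) is that, in
the mean-zero model, an invariant test that is unbiased against all $\Psi$
with a given set of eigenvalues has trivial power against all of them.

The only proof of this result that I know of is the original one. It first
shows that $\bl Y(\bl Y^T\bl Y)^{-1}\bl Y^T$ is a maximal invariant, and then
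represents this statistic in terms of a uniform element of a Stiefel
manifold. Distribution theory from \citet{chikuse_2003} is used to show that
the statistic has its null distribution when the eigenvectors of $\Psi$ are
uniformly distributed. The average power therefore equals the level, and
continuity finishes the proof.

In this article I keep Hoff's uniform average and his closing appeal to
continuity, and replace the rest with a transposition. This shows that the
averaged distribution of the \emph{entire data matrix} is a mixture of null
distributions, so there is no need to reduce the data. The transposition
device is not new. It is known in harmonic analysis as Gelfand's trick, and
\citet[Section III B]{ipsen_kieburg_2014} used it to show that independent
rotationally invariant square matrices commute in distribution.
Lemma~\ref{lem:transpose} below is a case of that principle, and its proof is
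included. It is also known that a mixture over row covariances can equal a
mixture over column covariances, the classical example being the matrix $t$
distribution \citep{dickey_1967,dawid_1981}. What is added here is the use of
such identities in the testing problem.

In the next section I prove Hoff's theorem, and note that the proof applies
to tests that are not invariant. In Section 3 I give a direct proof of his
corollary for the regression model, with no assumption of invariance and no
condition on $n$ and $p$. Section 4 discusses non-Gaussian errors and
heteroscedastic null hypotheses.

\section{Tests and bias in the mean-zero model}

We begin with the model $\bl Y\sim N_{n\times p}(\bl 0,\Sigma\otimes\Psi)$. A
test is a measurable function $\phi:\mathbb R^{n\times p}\to[0,1]$, and its
power function is $\beta(\Sigma,\Psi)=\Exp{\phi(\bl Y)|\Sigma\otimes\Psi}$.
The test is \emph{invariant} if $\phi(\bl Y\bl A)=\phi(\bl Y)$ for all
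nonsingular $p\times p$ matrices $\bl A$. Call a random matrix
\emph{standard normal} if its entries are independent $N(0,1)$ variables. We
use three textbook facts:
\begin{itemize}
\item If $\bl Z$ is standard normal, then $\bl A\bl Z\bl C$ is mean-zero
 matrix normal with covariance $\bl C^T\bl C\otimes\bl A\bl A^T$.
\item The expectation of a test under a nonsingular normal distribution is
 continuous in the covariance matrix, because the density is
 (Scheff\'e's lemma).
\item The uniform distribution on the orthogonal group $\mathcal O_n$ is
 unchanged by left or right multiplication by an orthogonal matrix, and gives
 positive probability to nonempty open sets.
\end{itemize}

\subsection{Unbiased invariant tests are trivial}

The following lemma moves a covariance from the rows of a square matrix to
its columns.

\begin{lemma}
Let $\bl Z$ be $n\times n$ standard normal and let $\bl U$ and $\bl V$ be
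uniform on $\mathcal O_n$, all three independent. Then
$\bl U\bl L\bl Z\eqd\bl Z\bl L\bl V$ for every diagonal matrix $\bl L$.
\label{lem:transpose}
\end{lemma}
\begin{proof}
If a fixed square matrix $\bl M$ has singular value decomposition
$\bl O_1\bl D\bl O_2$, then $\bl U\bl M\bl V$ and $\bl U\bl M^T\bl V$ are
both distributed as $\bl U\bl D\bl V$. Conditioning on $\bl Z$ and taking
$\bl M=\bl L\bl Z$ gives the middle step of
\[
 \bl U\bl L\bl Z \;\eqd\; \bl U(\bl L\bl Z)\bl V
 \;\eqd\; \bl U(\bl Z^T\bl L)\bl V \;\eqd\; \bl Z\bl L\bl V .
\]
The outer steps hold because $\bl Z\bl V$ and $\bl U\bl Z^T$ are each
standard normal given $(\bl U,\bl V)$.
\end{proof}

The main result follows by conditioning on each side of this identity.

\begin{theorem}[\citealp{hoff_2016}]
Fix $\Sigma\in\mathcal S_p^+$ and a diagonal $\Lambda\in\mathcal S_n^+$, and
consider an invariant test with $\beta(\bl I,\bl I)=\alpha$. If
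$\beta(\Sigma,\bl E\Lambda\bl E^T)\geq\alpha$ for every
$\bl E\in\mathcal O_n$, then equality holds for every $\bl E\in\mathcal O_n$.
\label{thm:main}
\end{theorem}
\begin{proof}
Suppose $n\geq p$, and choose $\bl C\in\mathbb R^{n\times p}$ with
$\bl C^T\bl C=\Sigma$. By the lemma,
\[
 \bl U\Lambda^{1/2}\bl Z\bl C \;\eqd\; \bl Z\Lambda^{1/2}\bl V\bl C .
\]
Given $\bl U$, the left side is
$N_{n\times p}(\bl 0,\Sigma\otimes\bl U\Lambda\bl U^T)$. Given $\bl V$, the
right side has the null distribution
$N_{n\times p}(\bl 0,\Sigma_{\bl V}\otimes\bl I)$, where
$\Sigma_{\bl V}=\bl C^T\bl V^T\Lambda\bl V\bl C\in\mathcal S_p^+$. Hence
\begin{equation}
 \Exp{\beta(\Sigma,\bl U\Lambda\bl U^T)}=\Exp{\beta(\Sigma_{\bl V},\bl I)} .
 \label{eqn:average}
\end{equation}
Invariance gives $\beta(\Sigma_{\bl V},\bl I)=\beta(\bl I,\bl I)=\alpha$. So
$\beta(\Sigma,\bl E\Lambda\bl E^T)-\alpha$ is a continuous nonnegative
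function of $\bl E$ with average zero, and therefore vanishes everywhere.

If $n<p$, then $\bl Y$ almost surely has rank $n$, and so equals
$[\bl I_n\ \bl 0]\bl A$ for some nonsingular $\bl A$. An invariant test is
then almost surely equal to the constant $\phi([\bl I_n\ \bl 0])$, which must
be $\alpha$.
\end{proof}

\subsection{Tests that are not invariant}

Equation (\ref{eqn:average}) holds for every test. Invariance served only to
evaluate its right side, and an upper bound of $\alpha$ does just as well. We
have therefore also proved the following:

\begin{corollary}
Let $n\geq p$, and consider any test with $\beta(\Sigma',\bl I)\leq\alpha$
for all $\Sigma'\in\mathcal S_p^+$. Fix $\Sigma$ and $\Lambda$ as in
Theorem~\ref{thm:main}. If $\beta(\Sigma,\bl E\Lambda\bl E^T)\geq\alpha$ for
every $\bl E\in\mathcal O_n$, then equality holds for every
$\bl E\in\mathcal O_n$.
\end{corollary}

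\section{Tests and bias in the regression model}

We now return to model (\ref{eqn:model}), and write
$\beta(\bl B,\Sigma,\Psi)$ for the power function. Corollary 2 of
\citet{hoff_2016} concerns tests that are unbiased against all $\Psi$ and
invariant under the maps $\bl Y\mapsto\bl X\bl F+\bl Y\bl A$, with
$\bl F\in\mathbb R^{q\times p}$ and $\bl A$ nonsingular. He shows that these
have trivial power by a reduction to the mean-zero model.

Since the eigenvalues of $\Psi$ are no longer fixed, there is a direct
argument that does not involve the orthogonal group. Let
$\bl P=\bl I-\bl X(\bl X^T\bl X)^{-1}\bl X^T$, or $\bl P=\bl I$ if $q=0$. The
least-squares residuals and fitted values are $\bl R=\bl P\bl Y$ and
$\bl X\hat{\bl B}^T=\bl Y-\bl R$. For an $n\times n$ standard normal matrix
$\bl Z$ independent of $\bl Y$, define
\begin{equation}
 \bl Y^* \;=\; \bl X\hat{\bl B}^T+\bl Z\bl R \;=\; \bl M\bl Y,
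 \qquad\text{where } \bl M=\bl I-\bl P+\bl Z\bl P .
 \label{eqn:boot}
\end{equation}
The first expression says that $\bl Y^*$ is a parametric bootstrap sample
from the fitted null model, apart from the scale of the errors. The second
says that $\bl Y^*$ is a sample from the original model with a random row
covariance.

\begin{theorem}
Let $\phi$ be any test with $\beta(\bl B',\Sigma',\bl I)\leq\alpha$ for all
$(\bl B',\Sigma')$, and fix $(\bl B,\Sigma)$. If
$\beta(\bl B,\Sigma,\Psi)\geq\alpha$ for every $\Psi\in\mathcal S_n^+$, then
equality holds for every $\Psi\in\mathcal S_n^+$.
\label{thm:regression}
\end{theorem}
\begin{proof}
Fix $\Psi$, let $\bl Y$ follow (\ref{eqn:model}), and define $\bl Y^*$ by
(\ref{eqn:boot}). The determinant of $\bl M$ is a polynomial in $\bl Z$ that
equals one at $\bl Z=\bl I$, so $\bl M$ is almost surely nonsingular. Since
$\bl M\bl X=\bl X$,
\[
 \bl Y^*|\bl Z\sim
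   N_{n\times p}(\bl X\bl B^T,\Sigma\otimes\bl M\Psi\bl M^T),
 \qquad
 \bl Y^*|\bl Y\sim
   N_{n\times p}(\bl X\hat{\bl B}^T,\bl R^T\bl R\otimes\bl I).
\]
To allow for singular $\bl R^T\bl R$, let $\bl Z_0$ be an independent
$n\times p$ standard normal matrix and let $\epsilon>0$. Given $\bl Y$, the
matrix $\bl Y^*+\epsilon\bl Z_0$ has a null distribution with column
covariance $\bl R^T\bl R+\epsilon^2\bl I$, and so
$\Exp{\phi(\bl Y^*+\epsilon\bl Z_0)}\leq\alpha$. Given $\bl Z$, it is normal
with mean $\bl X\bl B^T$ and covariance
$\Sigma\otimes\bl M\Psi\bl M^T+\epsilon^2\bl I$. As $\epsilon\to0$,
continuity and bounded convergence give
\[
 \Exp{\beta(\bl B,\Sigma,\bl M\Psi\bl M^T)}\leq\alpha .
\]
The integrand is at least $\alpha$, so it equals $\alpha$ for almost every
$\bl Z$, and in particular along a sequence of $\bl Z$-values tending to
$\bl I$. Along this sequence $\bl M\to\bl I$, and so
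$\beta(\bl B,\Sigma,\Psi)=\alpha$.
\end{proof}

\section{Discussion}

\citet{hoff_2016} notes that his results extend to elliptically contoured
models $\bl Y=\bl X\bl B^T+\Psi^{1/2}\bl W\Sigma^{1/2}$, in which
$\text{vec}(\bl W)$ is spherically symmetric and almost surely nonzero. This
extension does not require a maximal invariant either. An invariant test
satisfies $\phi(\bl Y)=\phi(\Psi^{1/2}\bl W/\|\bl W\|)$, where $\|\cdot\|$ is
the Frobenius norm, and $\bl W/\|\bl W\|$ is uniform on the unit sphere in
every such model. The test therefore has the same power function as in the
normal model, and both theorems above apply to it.

Hoff also raises the problem of testing the larger null hypothesis that
$\Psi$ is diagonal. Theorem~\ref{thm:regression} shows that the same
limitation holds there. A level-$\alpha$ test of this hypothesis is also a
level-$\alpha$ test of $\Psi=\bl I$. For $n\geq2$ the non-diagonal matrices
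are dense in $\mathcal S_n^+$, so if the test is unbiased then its power is
at least $\alpha$ everywhere, and hence is identically $\alpha$.

Finally, both proofs use the requirement that the level be maintained for
all $\Sigma$. They do not rule out useful tests when $\Sigma$ is restricted,
as in \citet{chen_liu_2018}, or biased tests aimed at particular row
covariances, such as those constructed by Hoff. They do show that giving up
invariance alone cannot produce a non-trivial unbiased test of $H$ against
$K$ in the normal model.

\end{document}
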